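# A Counting Proof of Ideality for Example-Driven Refinement of Constant-Free Datalog Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Semeraro, Esposito, Malerba, Fanizzi and Ferilli that the downward refinement operator of the system INCR/H is ideal, that is, locally finite, proper and complete. The setting is theirs: constant-free linked Datalog clauses with negation, over finitely many predicates, ordered by θ-subsumption under object identity. As in their proof, completeness allows the examples that drive the operator to be chosen. For each clause we write down two negative examples, one for each sign. Counting the literals of that sign shows that these two examples, together with a suitable positive one, produce every linked one-literal extension of the clause, and ideality follows. The same argument works with closed-world examples once clauses containing two complementary body literals are excluded, as they must then be.

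## 1. Introduction

A clause that explains a negative example is too general, and a learner can repair it by adding a condition to its body. A downward refinement operator specifies the repairs available in one step. It is called *ideal* when it offers finitely many computable repairs, each strictly more specific than the clause, and every specialization can be reached by iterating it.

Whether such operators exist depends on the ordering. There are none for unrestricted clausal languages under θ-subsumption [van der Laag & Nienhuys-Cheng, 94], but there are under object identity [Semeraro et al., 96; Esposito et al., 96]. The operator of [Semeraro et al., 98] is of particular interest because it extracts the added literal from the examples. Its ideality, Proposition 6 of that paper, is our subject. For later work on refinement tasks that operators of this kind cannot solve, see [Ferilli, 14].

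The original proof is the only one known to us for this operator. It has three parts:

- properness is deduced from two earlier propositions on most general consistent refinements;
- local finiteness is obtained by counting substitutions and examining three sets of literals in turn;
- completeness is obtained by adding literals one at a time, with a case for each sign. In each case a suitable negative example is asserted to exist, but none is constructed.

We keep the plan of adding one literal at a time and supply the negative example by a single formula. *To force the addition of a literal, make false every literal of its sign that the clause does not already contain.* The extended clause then has more literals of that sign than the example, so it cannot be mapped into the example injectively. This handles both signs and all substitutions together. It also identifies the operator explicitly, so that neither the two earlier propositions nor the count of substitutions is needed.

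Several ingredients are known. The description of the ordering by subsets of literals is used in [Semeraro et al., 98], where it is attributed to [VanLehn, 89]. Reading variables as constants is the canonical database of [Chandra & Merlin, 77]. A structure containing all facts but a forbidden one appears in the proof of Proposition 3.9 of [ten Cate & Dalmau, 21]. Teaching a condition through a negative example that narrowly violates it goes back to [Winston, 75]. Our contribution is the sign-by-sign construction and its use for this operator. The proof invokes no result from these works.

Section 2 fixes the language, and Section 3 describes the ordering and the residuals. Section 4 defines the operator and states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Representation Language

Fix a head predicate and a finite set of body predicates, each of arity at most $r$. In a hierarchical theory, the body predicates are those of lower level than the head. A *literal* is an atom over a body predicate (sign $+$) or the negation of one (sign $-$). The complement of $l$ is written $\bar l$.

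A *clause* $C$ has an atom $\mathrm{head}(C)$ and a finite set of literals $\mathrm{body}(C)$, and all its arguments are variables. We write $|C|$ for the size of its body and $C+l$ for the result of adding $l$ to the body. The variables of $l$ outside $\mathrm{vars}(C)$ are *new*. By $C\subseteq D$ we mean that the heads coincide and $\mathrm{body}(C)\subseteq\mathrm{body}(D)$.

A clause is *linked* if each body literal can be reached from the head by a path through body literals, in which consecutive members share a variable. Let $L$ be the set of linked clauses. Let $L_0$ consist of those whose body contains no pair $l,\bar l$.

An *example* is a ground clause whose body is a finite set of literals. Its head is an atom if the example is *positive*, and a negated atom if it is *negative*. An example is *closed* if its body contains exactly one of $l,\bar l$ for every literal $l$ over its constants. Thus a closed example is a set of facts, with the negations that hold by failure written out.

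## 3. Object Identity and Residuals

Object identity attaches to a clause the inequation $t\ne t'$ for each pair of distinct terms. A subsuming substitution must send these inequations to inequations of the other clause, which means exactly that it is injective. The ordering of [Semeraro et al., 98] therefore takes the following form on constant-free clauses.

**Definition 1 (Ordering).** $D\le C$ iff $C\sigma\subseteq D$ for some injective renaming $\sigma$ of the variables. We write $D<C$ if $D\le C$ and not $C\le D$.

An injective substitution never merges two literals. Hence, if $D\le C$, either $|C|=|D|$ and the clauses are renamings of each other, or $|C|<|D|$ and $C\le D$ is impossible. That is,

$$D<C \iff D\le C \text{ and } |C|<|D|. \tag{1}$$

From now on, clauses that differ by a renaming are identified.

**Definition 2 (Match, residual).** A *match* of $C$ in an example $E$ is an injective map $\theta$ from $\mathrm{vars}(C)$ to the constants of $E$ such that $\mathrm{head}(C)\theta$ is the atom in the head of $E$ and $\mathrm{body}(C)\theta\subseteq\mathrm{body}(E)$. If a match exists, $C$ *covers* $E$. The *residual* of $E$ under $\theta$ is

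$$\Delta_\theta(E,C)=\{\,l\notin\mathrm{body}(C)\mid \theta \text{ extends to a match of } C+l \text{ in } E\,\}.$$

Covering a negative example is inconsistency in the sense of Definition 3 of [Semeraro et al., 98]. Their Definition 8 forms the residual by rewriting $\mathrm{body}(E)$ through $\theta^{-1}$, replacing each remaining constant by a new variable, and deleting $\mathrm{body}(C)$. Undoing this rewriting on a literal $l$ is the same as extending $\theta$ to a match of $C+l$. So Definition 2 gives the same literals, under all namings of the new variables.

## 4. Downward Refinement

By *data* for $C$ we mean a negative example $N$ and positive examples $P_1,\dots,P_n$, with $n\ge1$, all covered by $C$. Let $\theta$ range over the matches of $C$ in $N$, and $\theta_i$ over its matches in $P_i$. Put

$$\mathbf P=\bigcup_{\theta_1,\dots,\theta_n}\ \bigcap_{i=1}^n\Delta_{\theta_i}(P_i,C),\qquad
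\mathbf S=\bigcup_\theta\Delta_\theta(N,C),\qquad
\mathbf S_c=\Big\{\,l \;\Big|\; \bar l\in\bigcap_\theta\Delta_\theta(N,C)\Big\}.$$

**Definition 3 (The operator).** The refinements of $C\in L$ on given data are the clauses

$$C+l\in L \quad\text{with}\quad l\in(\mathbf P-\mathbf S)\cup\mathbf S_c,\quad l\notin\mathrm{body}(C).$$

We write $\rho(C)$ for the set of clauses obtained in this way from some data.

This is the operator of Definition 9 of [Semeraro et al., 98], with the data free to vary, as they are in the completeness proof given there. The condition $l\notin\mathrm{body}(C)$ records their requirement that the added literal be non-redundant. It is automatic for $l\in\mathbf P$. It is also automatic for $l\in\mathbf S_c$ unless $N$ is contradictory, because otherwise $\mathrm{body}(N)$ would contain both $l\theta$ and $\bar l\theta$.

One may prefer a stricter reading, in which examples are sets of facts and each of the two search spaces supplies one sign. Let $\rho_0$ be the operator on $L_0$ that uses only closed examples, takes only atoms from $\mathbf P-\mathbf S$, and takes only negated atoms from $\mathbf S_c$. Its values stay in $L_0$: if $l\in\mathbf P$ then $C+l$ covers a closed example, and if $l\in\mathbf S_c$ then $\bar l\notin\mathrm{body}(C)$. Clauses outside $L_0$ are thus unreachable on this reading and have to be excluded. One proof will serve for both operators.

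**Definition 4 (Ideality).** An operator $\rho$ on a set of clauses is *ideal* if it is

- *locally finite*: $\rho(C)$ is finite and computable;
- *proper*: $D<C$ for every $D\in\rho(C)$;
- *complete*: whenever $D<C$, there is a chain $C=C_0,C_1,\dots,C_k=D$ with $C_{j+1}\in\rho(C_j)$.

The difficulty in completeness is that $\mathbf S$ and $\mathbf S_c$ involve *all* matches in $N$. Suppose that we wish to add $\neg q(y)$ to $h(x)\leftarrow e(x,y),e(x,z)$. The obvious negative example has head $\neg h(a)$ and facts $e(a,b),e(a,c),q(b)$. It does not put $\neg q(y)$ into $\mathbf S_c$, since another match sends $y$ to $c$. The following construction controls every match.

Let $X$ consist of $\mathrm{vars}(C)$ and $r$ further variables. Let $\Lambda(C)$ be the finite set of literals over $X$ that are not in $\mathrm{body}(C)$. Any literal outside $\mathrm{body}(C)$ belongs to $\Lambda(C)$ once its new variables are renamed. For a sign $s$, define

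$$B_s(C)=\mathrm{body}(C)\cup\{\,\bar m\mid m\in\Lambda(C),\ m\text{ has sign } s\,\},$$

and read the members of $X$ as distinct constants in the example

$$N_s(C)\;=\;\big(\neg\,\mathrm{head}(C)\leftarrow B_s(C)\big).$$

**Proposition 1.** *A clause $C\in L$ covers $N=N_s(C)$, and $N$ is closed if $C\in L_0$. For this $N$ and every literal $l\notin\mathrm{body}(C)$ of sign $s$:*

*(a) $l\notin\mathbf S$;*

*(b) $l\in\mathbf S_c$, provided that $\bar l\notin\mathrm{body}(C)$.*

The main theorem follows by applying this proposition once for each missing literal.

**Proposition 2 (Ideality).** *The operator $\rho$ is ideal on $L$, and $\rho_0$ is ideal on $L_0$. On any given data, the refinements form a finite computable set of proper specializations. For $D<C$, the chain from $C$ to $D$ can use throughout any prescribed positive examples $P_1,\dots,P_n$ covered by $D$, where $n\ge1$ and, for $\rho_0$, the examples are closed.*

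Three conventions above cannot be dropped.

- *The examples may be chosen.* For any fixed finite set of examples and large $k$, the clause $h(x)\leftarrow q(x,y_1),\dots,q(x,y_k)$ covers none of them. It has proper specializations, but those examples yield no refinement.
- *In a residual, each remaining constant becomes one new variable.* If each occurrence became a separate variable, $h(x)\leftarrow q(x,y,y)$ could not be reached from the clause with empty body.
- *Matches instantiate all variables,* as in the original definition of inconsistency. If $\neg q(x,y)$ were instead read as "there is no such $y$", no example covered by $h(x)\leftarrow\neg q(x,y)$ would have $q(x,z)$ in a residual. Then $\rho_0$ could never add $\neg q(x,z)$.

Although ideality does not need it, the maximal generality of the refinements is also visible here. If $l\in\mathbf P-\mathbf S$, Definition 2 says that $C+l$ covers every $P_i$ and does not cover $N$. If $l\in\mathbf S_c$ has no new variables and $\mathrm{body}(N)$ has no complementary pair, then $C+l$ again fails to cover $N$. By (1), no clause lies strictly between $C+l$ and $C$. In both cases, therefore, $C+l$ is a most general specialization of $C$ that excludes $N$.

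## 5. Conclusions

The ideality theorem rests on the fact that an injective substitution preserves the number of literals of each sign. Applied to two clauses, this gives properness. Applied to a clause and the examples $N_+(C)$ and $N_-(C)$, it gives completeness, and shows that $\rho(C)$ consists precisely of the linked one-literal extensions of $C$. In particular, local finiteness holds even when the refinements from all possible data are collected together.

## References

[Chandra & Merlin, 77] Chandra, A. K., and Merlin, P. M., Optimal implementation of conjunctive queries in relational data bases, *Proceedings of the 9th ACM Symposium on Theory of Computing*, 77–90, 1977.

[Esposito et al., 96] Esposito, F., Laterza, A., Malerba, D., and Semeraro, G., Locally finite, proper and complete operators for refining Datalog programs, *Foundations of Intelligent Systems*, LNCS 1079, Springer, 1996.

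[Ferilli, 14] Ferilli, S., Toward an improved downward refinement operator for inductive logic programming, *CEUR Workshop Proceedings* 1195, 2014.

[Semeraro et al., 96] Semeraro, G., Esposito, F., and Malerba, D., Ideal refinement of Datalog programs, *Logic Program Synthesis and Transformation*, LNCS 1048, Springer, 1996.

[Semeraro et al., 98] Semeraro, G., Esposito, F., Malerba, D., Fanizzi, N., and Ferilli, S., A logic framework for the incremental inductive synthesis of Datalog theories, *Logic Program Synthesis and Transformation*, LNCS 1463, Springer, 1998. Statement numbers refer to the version in which ideality of the downward operator is Proposition 6.

[ten Cate & Dalmau, 21] ten Cate, B., and Dalmau, V., Conjunctive queries: unique characterizations and exact learnability, *Proceedings of ICDT*, 2021. Full version: arXiv:2008.06824.

[van der Laag & Nienhuys-Cheng, 94] van der Laag, P. R. J., and Nienhuys-Cheng, S.-H., Existence and nonexistence of complete refinement operators, *Machine Learning: ECML-94*, LNCS 784, Springer, 1994.

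[VanLehn, 89] VanLehn, K., Efficient specialization of relational concepts, *Machine Learning* 4, 99–106, 1989.

[Winston, 75] Winston, P. H., Learning structural descriptions from examples, in *The Psychology of Computer Vision*, McGraw-Hill, 1975.

## Appendix

**Proof (Proposition 1)**

Write $B=B_s(C)$. The identity is a match of $C$ in $N$. By construction, for each literal $m$ of sign $s$ over $X$,

$$m\in B\iff m\in\mathrm{body}(C),\qquad\qquad m\notin B\ \Longrightarrow\ \bar m\in B. \tag{2}$$

Moreover, $B$ contains both $m$ and $\bar m$ only if $\mathrm{body}(C)$ does. Hence $N$ is closed when $C\in L_0$.

(a) By (2), the body of $C+l$ has one more literal of sign $s$ than $B$. A match preserves signs and merges no literals, so $C+l$ has no match in $N$. Thus $l\notin\mathbf S$.

(b) Let $\theta$ be any match of $C$ in $N$. It leaves $r$ elements of $X$ unused, so it extends to an injection $\tau:\mathrm{vars}(C+l)\to X$. Since $C+l$ has no match, $l\tau\notin B$, and (2) gives $\bar l\tau\in B$. Hence $\tau$ is a match of $C+\bar l$. As $\bar l\notin\mathrm{body}(C)$, we have $\bar l\in\Delta_\theta(N,C)$. This holds for every $\theta$, so $l\in\mathbf S_c$.

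q.e.d.

**Proof (Proposition 2)**

*(properness)* A refinement of $C$ contains $C$ and has one more literal, so (1) applies.

*(completeness)* Let $D<C$, and rename so that $C\subsetneq D$. Fix positive examples $P_1,\dots,P_n$ covered by $D$, closed in the case of $\rho_0$. Such examples exist: by Proposition 1, $\mathrm{head}(D)\leftarrow B_+(D)$ is one.

Follow a path in $D$ from the head to a literal missing from $C$. Let $l$ be the first missing literal on the path, and $s$ its sign. It shares a variable with its predecessor, so $C+l$ is linked.

Use the data $N_s(C),P_1,\dots,P_n$. Since $C+l\subseteq D$, a match of $D$ in $P_i$ restricts to a match of $C+l$, and further to a match $\theta_i$ of $C$. Thus $l\in\Delta_{\theta_i}(P_i,C)$ for all $i$, that is, $l\in\mathbf P$. By Proposition 1(a), $l\in\mathbf P-\mathbf S$, and so $C+l\in\rho(C)$.

In the case of $\rho_0$ we have $D\in L_0$, so $N_s(C)$ is closed and $\bar l\notin\mathrm{body}(C)$. Proposition 1(b) then gives $l\in\mathbf S_c$ as well. Hence $C+l\in\rho_0(C)$, whatever the sign of $l$.

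Repeating the step with $C+l$ in place of $C$ reaches $D$ after $|D|-|C|$ steps in all.

*(local finiteness)* Every refinement is a one-literal extension, and the step above, with $D=C+l$, produces every linked one-literal extension. Therefore, up to renaming,

$$\rho(C)=\{\,C+l\in L\mid l\in\Lambda(C)\,\},\qquad \rho_0(C)=\{\,C+l\in L_0\mid l\in\Lambda(C)\,\}.$$

These sets are finite and computable. The refinements on given data form a subset, which is computed by testing each $l\in\Lambda(C)$ against the finitely many injections into the given examples.

q.e.d.
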